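# Phase retrieval for the discrete fractional Hadamard transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a complex signal of length $N=2^n$ can be recovered, up to a constant phase, from the magnitudes of its discrete fractional Hadamard transforms. The magnitudes at all fractional orders reveal only $\Theta(N^{\log_2(2+\sqrt2)})$ of the $N^2$ parameters of a covariance matrix. Nevertheless, every signal is recovered by an explicit algorithm from any $2N-1$ orders that are distinct modulo 2. The least number of orders that leaves finitely many candidates for every signal lies between $\lceil n/2\rceil+1$ and $n+1$, and each fixed signal is determined by almost every choice of $n+2$ orders.

## 1 Introduction

A discrete fractional transform represents one signal in a continuous family of bases, indexed by the fractional order. Since many detectors record only magnitudes, one would like to compensate for the missing phases by varying the order. For the continuous fractional Fourier transform, the magnitudes at all orders determine every signal, and even every covariance operator [1, 2]. Three orders are not enough [3], and by a recent result no finite set of orders is enough [4]. In finite dimension, four generic orthonormal bases determine every signal [5]. Bases generated by a single evolution have been studied in dynamical sampling [6] and for Schrödinger evolutions on graphs [7]. The recovery theorem in [6, Theorem 4.1] assumes that the products $\lambda_k\overline{\lambda_l}$ of eigenvalues are pairwise distinct.

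The discrete fractional Hadamard transform (DFRHT) was defined by Pei and Yeh [8]. Cariow and Majorkowska-Mech [9] derived a fast algorithm for it from the recursive structure of its eigenvectors. To our knowledge, recovery from its magnitudes has not been considered. The condition of [6] fails badly here, because the $N^2$ products of eigenvalues take at most $2N-1$ values.

In this paper we find exactly which information survives these coincidences, and we show that it determines every signal. We then prove that $\Theta(\log N)$ orders are necessary, and generically sufficient, to leave finitely many candidates for every signal. The main tool is an uncertainty principle for several orders at once. All results concern exact data.

## 2 Mathematical background

Let $N=2^n$ with $n\ge1$, and put $b=\sqrt2-1$ and $c=1+b^2$. The normalized Hadamard matrix $\mathbf H_2$ has the orthonormal eigenvectors

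$$
\mathbf r_0=\frac1{\sqrt c}\begin{bmatrix}1\\ b\end{bmatrix},\qquad
\mathbf r_1=\frac1{\sqrt c}\begin{bmatrix}-b\\ 1\end{bmatrix}.
$$

Starting from $\mathbf z_2^{(k)}=\mathbf r_k$, the sequency ordered eigenvectors of [8, 9] are generated by

$$
\begin{aligned}
\mathbf z_{2N}^{(4l)}&=\mathbf r_0\otimes\mathbf z_N^{(2l)},&
\mathbf z_{2N}^{(4l+1)}&=\mathbf r_1\otimes\mathbf z_N^{(2l)},\\
\mathbf z_{2N}^{(4l+2)}&=\mathbf r_1\otimes\mathbf z_N^{(2l+1)},&
\mathbf z_{2N}^{(4l+3)}&=\mathbf r_0\otimes\mathbf z_N^{(2l+1)}.
\end{aligned}
$$

Write $k=\sum_{i=1}^n k_i2^{n-i}$ in binary and put $k_0=0$. In terms of the Gray digits $g_i(k)=k_{i-1}\oplus k_i$, the recursion says that

$$
\mathbf z^{(k)}=\mathbf z_N^{(k)}=\mathbf r_{g_n(k)}\otimes\cdots\otimes\mathbf r_{g_1(k)}. \tag{1}
$$

Let $\mathbf Z_N$ be the orthogonal matrix with these columns. Up to a scalar and a permutation of columns, it is the matrix $\overline{\mathbf V}_N$ of [9]:

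$$
\overline{\mathbf V}_1=[1],\qquad
\overline{\mathbf V}_{N}=\begin{bmatrix}\overline{\mathbf V}_{N/2}&-b\overline{\mathbf V}_{N/2}\\ b\overline{\mathbf V}_{N/2}&\overline{\mathbf V}_{N/2}\end{bmatrix}. \tag{2}
$$

The DFRHT of real order $a$ is the unitary matrix

$$
\mathbf H_N^a=\sum_{k=0}^{N-1}\omega^k\,\mathbf z^{(k)}(\mathbf z^{(k)})^T,\qquad \omega=e^{-j\pi a}.
$$

It has period 2 in $a$. For several orders $a_s$ we write $\omega_s=e^{-j\pi a_s}$.

We call $a_1,\dots,a_m$ *independent* if $\omega_1,\dots,\omega_m$ are algebraically independent over $\mathbb Q$. Almost every tuple is independent. By the Lindemann–Weierstrass theorem, so are $\sqrt2/\pi,\sqrt3/\pi,\sqrt5/\pi,\dots$, with distinct primes under the roots.

The *intensity* $\mathcal I_a(\mathbf x)$ of a signal $\mathbf x\in\mathbb C^N$ is the vector of squared magnitudes of the entries of $\mathbf H_N^a\mathbf x$. We identify signals that differ by a constant factor of modulus one. Given a set of orders, a *candidate* for $\mathbf x$ is a signal with the same intensities at those orders. The orders *determine* $\mathbf x$ if it is its only candidate.

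Let $\mathbf x=\sum_k\xi_k\mathbf z^{(k)}$, and let $\circ$ denote the entrywise product. Then

$$
\mathcal I_a(\mathbf x)=\sum_{|d|<N}\omega^d\,\mathbf q_d,\qquad
\mathbf q_d=\sum_{k-l=d}\xi_k\overline{\xi_l}\;\mathbf z^{(k)}\circ\mathbf z^{(l)}. \tag{3}
$$

By polynomial interpolation, any $2N-1$ orders that are distinct modulo 2 give all the vectors $\mathbf q_d$.

## 3 Using the structure of the products of eigenvectors

By (1), each vector $\mathbf z^{(k)}\circ\mathbf z^{(l)}$ is a Kronecker product of the vectors

$$
\mathbf f_0=\mathbf r_0\circ\mathbf r_0=\frac1c\begin{bmatrix}1\\ b^2\end{bmatrix},\quad
\mathbf f_1=\mathbf r_1\circ\mathbf r_1=\frac1c\begin{bmatrix}b^2\\ 1\end{bmatrix},\quad
\mathbf f_*=\mathbf r_0\circ\mathbf r_1=\frac1c\begin{bmatrix}-b\\ b\end{bmatrix}.
$$

The vectors $\mathbf f_0$ and $\mathbf f_1$ are linearly independent, and each has entry sum 1. The entries of $\mathbf f_*$ sum to 0.

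**Example 1.** For $N=4$, the vector $\mathbf q_0$ gives the four numbers $|\xi_k|^2$. Moreover,

$$
\begin{aligned}
\mathbf q_1&=\xi_1\overline{\xi_0}\,\mathbf f_*\otimes\mathbf f_0+\xi_2\overline{\xi_1}\,\mathbf f_1\otimes\mathbf f_*+\xi_3\overline{\xi_2}\,\mathbf f_*\otimes\mathbf f_1,\\
\mathbf q_2&=(\xi_2\overline{\xi_0}+\xi_3\overline{\xi_1})\,\mathbf f_*\otimes\mathbf f_*,\\
\mathbf q_3&=\xi_3\overline{\xi_0}\,\mathbf f_0\otimes\mathbf f_*.
\end{aligned}
$$

The three vectors in $\mathbf q_1$ are independent, so their coefficients can be separated. The two terms in $\mathbf q_2$ cannot. Counting negative $d$ as well, we observe $4+2(3+1+1)=14$ linear combinations of the 16 products $\xi_k\overline{\xi_l}$.

To generalize this example, define the *pattern* $\sigma(k,l)\in\{0,1,*\}^n$. Its $i$-th symbol is $g_i(k)$ if $g_i(k)=g_i(l)$, and is $*$ otherwise. For $\sigma=\sigma(k,l)$ we have

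$$
\mathbf z^{(k)}\circ\mathbf z^{(l)}=\mathbf f_\sigma:=\mathbf f_{\sigma_n}\otimes\cdots\otimes\mathbf f_{\sigma_1}.
$$

Let $\Sigma_n(d)$ be the set of patterns of the pairs with $k-l=d$. It turns out that equality of patterns is the only source of linear dependence within $\mathbf q_d$.

**Lemma 1.** *For every $d$, the vectors $\mathbf f_\sigma$ with $\sigma\in\Sigma_n(d)$ are linearly independent. Furthermore,*

$$
D_n:=\sum_d|\Sigma_n(d)|=\frac{(2+\sqrt2)^{n+1}-(2-\sqrt2)^{n+1}}{2\sqrt2}.
$$

*Proof.* First we note that the pattern and the difference of a pair determine all the numbers $\eta_i=k_i-l_i$. Indeed, $k_i=g_1(k)\oplus\cdots\oplus g_i(k)$, so $\eta_i\ne0$ exactly when $\sigma_1,\dots,\sigma_i$ contains an odd number of stars. The signs then follow from $d=\sum_i\eta_i2^{n-i}$, since each of these powers of two exceeds the sum of the smaller ones. In particular, *if $d$ is odd, then $\sigma$ and $d$ determine the parity of $k$.*

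We use induction on $n$. For $n=0$ there is one pair, $(0,0)$, with the empty pattern. For $n\ge1$ write $k=2k'+k_n$, $l=2l'+l_n$ and $d'=k'-l'$, so that

$$
d=2d'+k_n-l_n.
$$

The pattern of $(k,l)$ consists of a pattern $\sigma'\in\Sigma_{n-1}(d')$ followed by $\sigma_n$. Since $g_n(k)\equiv k+k'\pmod 2$, we have $\sigma_n=*$ exactly when $d+d'$ is odd.

Let $d$ be even. Then $d'=d/2$, and the common digit $k_n=l_n$ is arbitrary. If $d'$ is even, every $\sigma'$ is extended by both 0 and 1. If $d'$ is odd, every $\sigma'$ is extended by $*$. In both cases independence follows from the induction hypothesis.

Let $d$ be odd. Then $d'$ is one of $(d\pm1)/2$, and its value fixes $k_n$ and $l_n$. Call the even value $d_e$ and the odd value $d_o$. Every pattern in $\Sigma_{n-1}(d_e)$ is extended by $*$. Every pattern in $\Sigma_{n-1}(d_o)$ is extended by exactly one of 0 and 1, because the parity of $k'$ is determined. A linear relation therefore has the form

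$$
\sum_{\sigma'\in\Sigma_{n-1}(d_e)}\alpha_{\sigma'}\,\mathbf f_*\otimes\mathbf f_{\sigma'}
+\sum_{\sigma'\in\Sigma_{n-1}(d_o)}\beta_{\sigma'}\,\mathbf f_{e(\sigma')}\otimes\mathbf f_{\sigma'}=\mathbf 0,
$$

where $e(\sigma')\in\{0,1\}$. Adding the upper and lower halves of this vector gives $\sum\beta_{\sigma'}\mathbf f_{\sigma'}=\mathbf 0$. By induction all $\beta_{\sigma'}$ vanish, and then so do all $\alpha_{\sigma'}$.

Finally, let $E_n$ and $O_n$ be the contributions of even and odd $d$ to $D_n$. The two cases give

$$
E_n=2E_{n-1}+O_{n-1},\qquad O_n=2E_{n-1}+2O_{n-1},
$$

with $E_0=1$ and $O_0=0$. Hence $D_0=1$, $D_1=4$ and $D_n=4D_{n-1}-2D_{n-2}$, which yields the formula. ∎

For a complex $N\times N$ matrix $\mathbf X$ and $\sigma\in\Sigma_n(d)$, put

$$
S_{d,\sigma}(\mathbf X)=\sum_{k-l=d,\ \sigma(k,l)=\sigma}X_{kl}.
$$

As in (3),

$$
\operatorname{diag}\!\big(\mathbf H_N^a\mathbf Z_N\mathbf X\mathbf Z_N^T\mathbf H_N^{-a}\big)
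=\sum_{|d|<N}\omega^d\sum_{\sigma\in\Sigma_n(d)}S_{d,\sigma}(\mathbf X)\,\mathbf f_\sigma. \tag{4}
$$

For $X_{kl}=\xi_k\overline{\xi_l}$ this is $\mathcal I_a(\mathbf x)$. If $\mathbf X$ is the covariance matrix of the coefficients of a zero-mean random signal, it is the mean intensity.

**Theorem 1.** *The function (4) of the order $a$ determines, and is determined by, the sums $S_{d,\sigma}(\mathbf X)$. The linear map from $\mathbf X$ to this function has rank $D_n=\Theta(N^{\log_2(2+\sqrt2)})$.*

*Proof.* Separate the powers of $\omega$ and apply Lemma 1. The sums involve disjoint nonempty sets of entries, so they are independent linear functionals. ∎

The exponent is approximately $1.7716$. Thus, unlike the continuous fractional Fourier transform, the DFRHT reveals only a vanishing fraction of the parameters of a covariance matrix. Ambiguity appears already at rank two. For $N\ge4$ and the unit vectors $\mathbf e_k$, the two matrices

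$$
(\mathbf e_0\pm\mathbf e_2)(\mathbf e_0\pm\mathbf e_2)^T+(\mathbf e_1\mp\mathbf e_3)(\mathbf e_1\mp\mathbf e_3)^T
$$

have the same sums.

## 4 The reconstruction algorithm

For a single signal, enough of the sums contain just one nonzero term. In Example 1, the product $\xi_2\overline{\xi_0}$ is needed only if $\xi_1=\xi_3=0$, and then it stands alone in $\mathbf q_2$.

In general, define the *distance* between $k$ and $l$ as the number of stars in $\sigma(k,l)$. We propagate phases along a tree, as is common in phase retrieval (see e.g. [10]), and choose the edges by this distance.

1. Interpolate the intensities to obtain the vectors $\mathbf q_d$.
2. Expand each $\mathbf q_d$ in the independent vectors of Lemma 1 to obtain the sums $S_{d,\sigma}$.
3. Read off $|\xi_k|^2=S_{0,\sigma(k,k)}$ and the set $K=\{k:\xi_k\ne0\}$. If $K$ is empty, return $\mathbf 0$. Otherwise choose $l\in K$, take $\xi_l>0$ and put $P=\{l\}$.
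4. While $P\ne K$, choose $k\in K\setminus P$ and $l\in P$ at the least possible distance, put $\xi_k=S_{k-l,\sigma(k,l)}/\overline{\xi_l}$, and add $k$ to $P$.
5. Return $\sum_{k\in K}\xi_k\mathbf z^{(k)}$.

**Theorem 2.** *Any $2N-1$ orders that are distinct modulo 2 determine every $\mathbf x\in\mathbb C^N$, and the algorithm recovers it.*

*Proof.* Step 3 only fixes the constant phase, so it remains to justify step 4. Let $\sigma=\sigma(k,l)$ for the chosen pair, and suppose that an index $t\notin\{k,l\}$ occurs in the sum $S_{k-l,\sigma}$.

The Gray digits of $t$ agree with those of $k$ and $l$ outside the stars of $\sigma$. At each star they agree with exactly one of the two. Hence $t$ is strictly closer to both $k$ and $l$ than they are to each other. If $t\in P$, the pair $(k,t)$ contradicts the choice in step 4. If $t\in K\setminus P$, the pair $(t,l)$ does. Therefore $\xi_t=0$.

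Among pairs of indices from $\{k,l\}$, only $(k,l)$ has difference $k-l$. So $S_{k-l,\sigma}=\xi_k\overline{\xi_l}$. ∎

## 5 Discussion of the number of orders

We now examine what can be achieved with far fewer orders. The first step is a rank bound for submatrices of $\mathbf Z_N$. The same bound is well known for Hadamard matrices, where it follows from orthogonality and the equal magnitudes of the entries. Here the magnitudes are unequal, so we use the recursion (2).

**Lemma 2.** *The submatrix of $\mathbf Z_N$ with row set $R$ and column set $C$ has rank at least $|R||C|/N$.*

*Proof.* It suffices to treat $\overline{\mathbf V}_N$. We use induction, the case $N=1$ being trivial. Split the row and column sets according to the blocks of (2), obtaining $R_0,R_1,C_0,C_1\subseteq\{0,\dots,N/2-1\}$. Assume $|R_0|\ge|R_1|$. The other case is symmetric, since we use only that $\overline{\mathbf V}_2$ is invertible and has no zero entry.

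Project the column space of the submatrix onto the rows $R_0$ of the upper block. The image is the column space of $\overline{\mathbf V}_{N/2}[R_0,C_0\cup C_1]$. For each index in $C_0\cap C_1$, the two corresponding columns can be combined to cancel their upper blocks. Hence the kernel of the projection contains a copy of the column space of $\overline{\mathbf V}_{N/2}[R_1,C_0\cap C_1]$. By induction, the rank is at least

$$
\frac2N\big(|R_0||C_0\cup C_1|+|R_1||C_0\cap C_1|\big)
=\frac{|R||C|}{N}+\frac{(|R_0|-|R_1|)(|C_0\cup C_1|-|C_0\cap C_1|)}{N}.
$$

The last term is nonnegative. ∎

Next we apply the familiar device of replacing a subspace by its lowest terms in a formal variable. It works because the sequency ordering gives each eigenvector a different power of $\omega$.

**Lemma 3.** *Let $\mathbb K\subset\mathbb C$ be a field containing the algebraic numbers, and let $\omega=e^{-j\pi a}$ be transcendental over $\mathbb K$. Let $W\subseteq\mathbb C^N$ be a subspace with a basis in $\mathbb K^N$. For every index set $T$, the subspace*

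$$
W'=\{\mathbf x\in W:\operatorname{supp}\mathbf H_N^a\mathbf x\subseteq T\}
$$

*has a basis in $\mathbb K(\omega)^N$ and satisfies $\dim W'\le\frac{|T|}{N}\dim W$.*

*Proof.* The first assertion holds because $W'$ is defined by linear equations over $\mathbb K(\omega)$.

Let $r=\dim W$. Gaussian elimination gives a set $C$ of $r$ indices and a basis of $W$ of the form

$$
\mathbf w_k=\mathbf z^{(k)}+\sum_{l>k}w_{kl}\mathbf z^{(l)},\qquad k\in C,\quad w_{kl}\in\mathbb K.
$$

Consider the matrix with columns

$$
\omega^{-k}\mathbf H_N^a\mathbf w_k=\mathbf z^{(k)}+\sum_{l>k}w_{kl}\,\omega^{l-k}\mathbf z^{(l)},\qquad k\in C,
$$

restricted to the rows outside $T$. Its kernel has dimension $\dim W'$.

The entries are polynomials over $\mathbb K$ evaluated at $\omega$. Their constant terms form a submatrix of $\mathbf Z_N$, whose rank $\rho$ is at least $(N-|T|)r/N$ by Lemma 2. So some minor of size $\rho$ is a nonzero polynomial over $\mathbb K$, and it cannot vanish at $\omega$. Thus $\dim W'\le r-\rho\le r|T|/N$. ∎

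Let $\|\mathbf y\|_0$ denote the number of nonzero entries of $\mathbf y$.

**Theorem 3.** *If $a_1,\dots,a_m$ are independent, then every $\mathbf x\ne\mathbf 0$ satisfies*

$$
\prod_{s=1}^m\|\mathbf H_N^{a_s}\mathbf x\|_0\ \ge\ N^{m-1}. \tag{5}
$$

*Equality is attained for every $m$.*

*Proof.* Put $T_s=\operatorname{supp}\mathbf H_N^{a_s}\mathbf x$. Start from $W=\mathbb C^N$ and apply Lemma 3 with $(a_1,T_1),\dots,(a_m,T_m)$ in turn, taking $\mathbb K=\overline{\mathbb Q}(\omega_1,\dots,\omega_{s-1})$ at step $s$. The final subspace contains $\mathbf x$, so

$$
1\le N\prod_{s=1}^m\frac{|T_s|}{N}.
$$

For $\mathbf x=\mathbf H_N^{-a_1}\mathbf e_0$, the product in (5) is at most $N^{m-1}$, so equality holds. ∎

For $m=2$, inequality (5) has the form of the Donoho–Stark principle [11]. Multiplying such bounds over all pairs of orders gives only $N^{m/2}$, which is too weak for the next result.

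**Theorem 4.** *Let $a_1,\dots,a_{n+1}$ be independent. Then every $\mathbf x\in\mathbb C^N$ has finitely many candidates. Adding one order $a\in[0,2)$ determines $\mathbf x$, unless $a$ belongs to a finite set that depends on $\mathbf x$ and the given orders. In particular, each fixed signal is determined by almost every choice of $n+2$ orders.*

*Proof.* Put $m=n+1$ and define the linear map

$$
\Phi(\mathbf Y)=\big(\operatorname{diag}(\mathbf H_N^{a_s}\mathbf Y\mathbf H_N^{-a_s})\big)_{s=1}^m.
$$

Suppose that $\Phi(\mathbf u\mathbf v^*)=0$ for nonzero vectors $\mathbf u$ and $\mathbf v$. Then $\mathbf H_N^{a_s}\mathbf u$ and $\mathbf H_N^{a_s}\mathbf v$ have disjoint supports for every $s$. Theorem 3 gives

$$
N^{2m-2}\le\prod_{s=1}^m\|\mathbf H_N^{a_s}\mathbf u\|_0\,\|\mathbf H_N^{a_s}\mathbf v\|_0\le\left(\frac{N^2}{4}\right)^m.
$$

This means $m\le n$, a contradiction. So the kernel of $\Phi$ contains no matrix of rank one. In the language of [12], the rows of the $m$ transforms have the complement property.

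The matrices $\mathbf Y$ of rank at most one with $\Phi(\mathbf Y)=\Phi(\mathbf x\mathbf x^*)$ form a complex affine algebraic set. We use the standard fact that such a set is either finite or unbounded. If it contained a sequence with $\|\mathbf Y_i\|\to\infty$, then a limit point of $\mathbf Y_i/\|\mathbf Y_i\|$ would be a rank-one matrix in the kernel of $\Phi$. The set is therefore finite. It contains $\mathbf x'\mathbf x'^*$ for each candidate $\mathbf x'$, and this matrix determines $\mathbf x'$ up to a constant phase. This proves the first assertion.

By Theorem 2, each candidate other than $\mathbf x$ has the same intensity as $\mathbf x$ for at most $2N-2$ orders in $[0,2)$. This proves the second assertion. The third follows by Fubini's theorem. ∎

A logarithmic number of orders is also necessary for the first assertion. We show the construction for $N=8$ before stating it in general.

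**Example 2.** For arbitrary orders $a_1,a_2$, take

$$
\begin{aligned}
\mathbf p^0&=\mathbf z^{(0)}-b\omega_2^{-1}\mathbf z^{(1)}+\omega_1^{-4}\big(\mathbf z^{(4)}-b\omega_2^{-1}\mathbf z^{(5)}\big),\\
\mathbf p^1&=\mathbf z^{(3)}+b^{-1}\omega_2\mathbf z^{(2)}-\omega_1^{-4}\big(\mathbf z^{(7)}+b^{-1}\omega_2\mathbf z^{(6)}\big).
\end{aligned}
$$

At order $a_1$ their transforms are supported in $\{0,3,4,7\}$ and $\{1,2,5,6\}$, respectively. At order $a_2$ they are supported in $\{0,1,2,3\}$ and $\{4,5,6,7\}$. Neither intensity of $\mathbf p^0+e^{j\varphi}\mathbf p^1$ depends on $\varphi$.

**Theorem 5.** *For any $m=\lceil n/2\rceil$ real orders, some signal in $\mathbb C^N$ has a continuum of candidates.*

*Proof.* For $\varepsilon\in\{0,1\}$ and $t\in\{0,1\}^m$, let $k^\varepsilon(t)$ be the index with Gray digits

$$
g_{2s-1}=t_s,\qquad g_{2s}=t_s\oplus\varepsilon,
$$

the second condition being omitted if $2s>n$. Its binary digits satisfy $k_{2s}\equiv s\varepsilon$ and $k_{2s-1}\equiv t_s+(s-1)\varepsilon\pmod2$. Hence the index is an affine function of $t$:

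$$
k^\varepsilon(t)=k^\varepsilon(0)+\sum_{s=1}^m\gamma_s^\varepsilon t_s,\qquad
\gamma_s^\varepsilon=(-1)^{(s-1)\varepsilon}\,2^{n-2s+1}. \tag{6}
$$

By (1), the corresponding eigenvector is $\mathbf u_m^\varepsilon(t_m)\otimes\cdots\otimes\mathbf u_1^\varepsilon(t_1)$. Here $\mathbf u_s^\varepsilon(\tau)=\mathbf r_{\tau\oplus\varepsilon}\otimes\mathbf r_\tau$ if $2s\le n$, and $\mathbf u_s^\varepsilon(\tau)=\mathbf r_\tau$ if $2s>n$.

Put $(\beta_s^0,\beta_s^1)=(1,-1)$ in the first case and $(\beta_s^0,\beta_s^1)=(-b,1/b)$ in the second. For $\varepsilon=0,1$, the vectors

$$
\mathbf u_s^\varepsilon(0)+\beta_s^\varepsilon\mathbf u_s^\varepsilon(1) \tag{7}
$$

are $[1,0,0,1]^T$ and $[0,-1,1,0]^T$ in the first case. In the second case they are $[\sqrt c,0]^T$ and $[0,\sqrt c/b]^T$. In both cases their supports are disjoint.

Define the nonzero signals

$$
\mathbf p^\varepsilon=\bigotimes_{s=m}^{1}\Big(\mathbf u_s^\varepsilon(0)+\beta_s^\varepsilon\,\omega_s^{-\gamma_s^\varepsilon}\,\mathbf u_s^\varepsilon(1)\Big).
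$$

Expanding in eigenvectors and using (6), we obtain

$$
\mathbf H_N^a\mathbf p^\varepsilon=\omega^{k^\varepsilon(0)}\bigotimes_{s=m}^{1}\Big(\mathbf u_s^\varepsilon(0)+\beta_s^\varepsilon\,(\omega/\omega_s)^{\gamma_s^\varepsilon}\,\mathbf u_s^\varepsilon(1)\Big). \tag{8}
$$

At $a=a_s$, the factor with index $s$ equals (7). So $\mathbf H_N^{a_s}\mathbf p^0$ and $\mathbf H_N^{a_s}\mathbf p^1$ have disjoint supports, and in particular $\mathbf p^0\perp\mathbf p^1$. The signals $\mathbf p^0+e^{j\varphi}\mathbf p^1$ with $0\le\varphi<2\pi$ are therefore distinct even up to a constant phase, and they have equal intensities at all $m$ orders. ∎

Formula (8) also shows that Theorem 4 needs a condition on the orders. For $N\ge4$ take $a_1=0$. Since $\gamma_1^\varepsilon=N/2$, the two supports are disjoint whenever $\omega^{N/2}=1$. Thus the $N/2$ equally spaced orders $4l/N$, $0\le l<N/2$, still leave a continuum of candidates for some signal.

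The logarithmic cost is caused by exceptional signals. A typical signal needs only three orders.

**Proposition 1.** *Suppose that $k(a_1-a_2)\notin\mathbb Z$ for $1\le k<N$. Then almost every $\mathbf x$ is determined by $a_1$, $a_2$ and any third order in $[0,2)$ outside a finite set depending on $\mathbf x$.*

*Proof.* Each intensity sums to $\|\mathbf x\|^2$, so we may restrict to unit signals. Up to phase, these form a compact connected manifold of dimension $2N-2$. Dropping one entry from each of the two intensities gives a real analytic map from this manifold to $\mathbb R^{2N-2}$.

At $\mathbf z^{(0)}$, the derivative of $\mathcal I_a$ in the direction $\sum_{k\ge1}\delta_k\mathbf z^{(k)}$ is

$$
2\,\mathbf z^{(0)}\circ\sum_{k\ge1}\operatorname{Re}(\omega^k\delta_k)\,\mathbf z^{(k)}.
$$

The vector $\mathbf z^{(0)}$ has no zero entry, and $(\omega_1/\omega_2)^k$ is not real. So both derivatives vanish only if all $\delta_k=0$. By analyticity, the map is a local diffeomorphism almost everywhere. Sard's theorem then shows that almost every signal is mapped to a regular value, whose preimage is finite by compactness. We conclude as in Theorem 4. ∎

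Two orders never determine almost every signal. One of their $2N$ magnitudes is redundant, and Xu [13] has proved that fewer than $2N$ magnitudes of linear functionals cannot determine almost every vector in $\mathbb C^N$ for $N\ge2$.

Table 1 compares the number of observable parameters with $N^2$. Table 2 collects the numbers of orders.

**Table 1.** Parameters of a covariance matrix

| $N$ | all | observable (Theorem 1) |
|---:|---:|---:|
| 2 | 4 | 4 |
| 4 | 16 | 14 |
| 8 | 64 | 48 |
| 64 | 4096 | 1912 |
| 1024 | 1048576 | 259808 |

**Table 2.** Numbers of orders

| $N$ | some signal has a continuum of candidates (Theorem 5) | every signal has finitely many, for independent orders (Theorem 4) | a fixed signal is almost surely determined (Theorem 4) | every signal is determined (Theorem 2) |
|---:|---:|---:|---:|---:|
| 2 | 1 | 2 | 3 | 3 |
| 4 | 1 | 3 | 4 | 7 |
| 8 | 2 | 4 | 5 | 15 |
| 64 | 3 | 7 | 8 | 127 |
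| 1024 | 5 | 11 | 12 | 2047 |

## 6 Summary

The DFRHT magnitudes at all orders measure exactly $D_n$ sums of entries of a covariance matrix, and the Gray code of the sequency index describes these sums. They do not determine all covariance matrices of rank two when $N\ge4$, but they determine every individual signal. The least number of orders that leaves finitely many candidates for every complex signal is $\Theta(\log N)$, with upper and lower bounds within a factor of two. With $\log_2N+2$ random orders, any given signal is determined with probability one.

We have not settled how many fixed orders determine *all* signals uniquely. Theorems 2 and 5 place that number between $\lceil n/2\rceil+1$ and $2N-1$. Theorem 4 does not provide an efficient algorithm, and the effect of noise remains to be studied.

## References

1. K. Vogel, H. Risken, Determination of quasiprobability distributions in terms of probability distributions for the rotated quadrature phase. Phys. Rev. A 40, 2847–2849 (1989).
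2. P. Jaming, Uniqueness results for the phase retrieval problem of fractional Fourier transforms of variable order. arXiv:1009.3418.
3. C. Carmeli, T. Heinosaari, J. Schultz, A. Toigo, Nonuniqueness of phase retrieval for three fractional Fourier transforms. arXiv:1411.6874.
4. X. Fang, S. Hou, The Pauli problem for finitely many quadratures. arXiv:2612.01046.
5. D. Mondragon, V. Voroninski, Determination of all pure quantum states from a minimal number of observables. arXiv:1306.1214.
6. R. Beinert, M. Hasannasab, Phase retrieval and system identification in dynamical sampling via Prony's method. arXiv:2103.10086.
7. P. Jaming, A. Mayeli, Dynamical phase retrieval for Schrödinger evolution on finite graphs. arXiv:2607.26705.
8. S.-C. Pei, M.-H. Yeh, Discrete fractional Hadamard transform. Proc. IEEE Int. Symp. Circuits and Systems (1999).
9. A. Cariow, D. Majorkowska-Mech, An algorithm for discrete fractional Hadamard transform. arXiv:1507.05387.
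10. B. Alexeev, A. S. Bandeira, M. Fickus, D. G. Mixon, Phase retrieval with polarization. SIAM J. Imaging Sci. 7, 35–66 (2014).
11. D. L. Donoho, P. B. Stark, Uncertainty principles and signal recovery. SIAM J. Appl. Math. 49, 906–931 (1989).
12. R. Balan, P. Casazza, D. Edidin, On signal reconstruction without phase. Appl. Comput. Harmon. Anal. 20, 345–356 (2006).
13. Z. Xu, The minimum number of measurements for almost-everywhere complex phase retrieval. arXiv:2608.15003.
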